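# Strict Convexity Decides Whether Reward-Augmented Data Extrapolates under Distance-Based Judges

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a policy on quality scores is meant to produce responses better than those in its training data, but standard guarantees assume that the data covers the optimal responses. We determine when this assumption can be dropped for judges that give partial credit. Responses are points in $\mathbb R^d$ with a known norm. The judge deducts the distance to an unknown finite set of ideal responses, given by one of $M$ hypotheses, and adds Gaussian noise. Deductions are bounded, and the data need only cover one known ball, which may contain no good response.

In fixed dimension, the minimax suboptimality from $N$ scored pairs is of order $\omega(\sqrt{\log M/N})$, where $\omega$ is equivalent to the inverse modulus of convexity of the norm. It therefore vanishes exactly when the norm is strictly convex. Reward-augmented DPO attains this rate when the learned model revises a random draft. For $\ell_p$ with $2\le p<\infty$, its dependence on dimension is also optimal. Learners that see only preferences or score differences have constant worst-case error for every $N$.

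For token sequences, a judge that counts wrong tokens can make extrapolation exponentially costly. Known, randomly perturbed token penalties make the cost polynomial, given scores for random single-token edits.

## 1 Introduction

Direct alignment methods such as DPO (Rafailov et al., 2023) learn which of two responses is better. AI feedback usually also gives a score to each response. Zhang et al. (2025) use these scores as goals. Each pair is entered twice, once under each score, and the response that earned the score is marked as preferred. At inference the policy is asked for the maximum score. Their motivation is that a model which understands imperfect responses should be able to produce optimal ones that it has rarely seen.

Their theorem leaves this motivation unexplained. Like other offline guarantees, it depends on a coefficient measuring how well the data covers the optimal policy. Some assumption is unavoidable, because an arbitrary reward can be changed freely outside the data. We ask whether the *meaning of a score* can supply the missing information.

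We study judges whose deduction is the cost of the cheapest repair of a response. Translation edit rate is a familiar example of this kind of scoring (Snover et al., 2006). The set of ideal responses may have any finite size, may vary arbitrarily with the prompt, and need not meet the data.

For a known norm on $\mathbb R^d$, a finite hypothesis class, bounded deductions and Gaussian score noise, we prove three results.

- **Covering one ball of imperfect responses can suffice.** Reward-augmented DPO followed by revision of a random draft has an error bound governed by the convexity of the norm (Theorem 4.1). The bound allows judges that only approximately measure distance.
- **The rate is optimal for every norm in fixed dimension.** For $\ell_p$ with $2\le p<\infty$ and an exact distance judge, $\Theta(d^2\log M/\alpha^{2p})$ pairs are necessary and sufficient for small suboptimality $\alpha$ (Theorem 6.1).
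- **The scores themselves are needed.** No number of preferences or score differences gives vanishing worst-case error (Theorem 6.2).

We then treat substitutions in token sequences. Equal penalties can hide the optimum from uniformly random data (Theorem 6.3). Known random penalties reveal it from single-token edits of arbitrary drafts (Theorem 6.4). All results concern sample complexity, not computation.

## 2 Background

**Distance-Based Judges.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, with closed unit ball $B$. A hypothesis $C$ assigns to each prompt $x$ a finite nonempty set $C(x)$ of ideal responses. Its deduction and reward are
$$D_C(x,y)=\min_{c\in C(x)}\|y-c\|,\qquad r_C=r_{\max}-D_C .$$
The true hypothesis $C^\star$ belongs to a known finite class $\mathcal C$, with $|\mathcal C|\ge2$. The suboptimality of a policy is
$$\mathrm{Gap}(\pi)=\mathbb E_{x,\;y\sim\pi(\cdot\mid x)}D_{C^\star}(x,y).$$

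We observe $N$ independent, identically distributed records $(x,y_1,y_2,g_1,g_2)$, whose prompts follow the test distribution. The score $g_j$ equals the judge's mean score $r(x,y_j)$ plus independent $\mathcal N(0,\nu^2)$ noise, where $\nu>0$ is known.

**Reward-Augmented DPO.** For a candidate reward $q$, we use the goal-conditioned reward of Zhang et al. (2025), scaled by the noise level:
$$R_q(x,y,g)=-\frac{(g-q(x,y))^2}{2\nu^2}.$$
With $\sigma$ the logistic function, put
$$P_q(1\mid g)=\sigma\big(R_q(x,y_1,g)-R_q(x,y_2,g)\big),\qquad P_q(2\mid g)=1-P_q(1\mid g).$$
For the policy $\pi_q\propto\pi_{\rm ref}\exp(R_q/\beta)$, the DPO loss on the $2N$ relabeled pairs is
$$\mathcal L(q)=-\frac1{2N}\sum_{i=1}^N\big[\log P_q(1\mid g_1^i)+\log P_q(2\mid g_2^i)\big].\tag{1}$$
This expression does not depend on $\beta$ or $\pi_{\rm ref}$.

**Convexity of the Norm.** For $t\ge0$, define
$$\omega(t)=\max_{\|f\|_*=1}\operatorname{diam}\{u\in B:f(u)\ge1-t\}.$$
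This is the largest diameter of a cap of depth $t$ cut from the unit ball. It is the inverse of Clarkson's modulus of convexity, up to a factor of two in the argument. It tends to zero with $t$ exactly when the norm is *strictly convex*, meaning that its unit sphere contains no segment (Lemma A.1).

## 3 Scores Locate Responses That Are Absent from the Data

### 3.1 Obstacles to Extrapolation

**Preferences Do Not Say How Far to Go.** Consider responses on a line, with $r_{\max}=10$. The two hypotheses below produce the same preference and the same score difference. Only the score levels separate them.

| Ideal response | Score at $-1$ | Score at $1$ | Difference |
|---|---|---|---|
| $3$ | $6$ | $8$ | $2$ |
| $7$ | $2$ | $4$ | $2$ |

**Flat Norms Do Not Say Which Way to Go.** In the $\ell_1$ plane, the ideal responses $(6,2)$ and $(2,6)$ give identical scores throughout the unit ball. They are at distance $8$ from each other.

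**Some Predicted Optima Are Never Tested.** In the Euclidean plane, the sets $\{(3,0),(0,10)\}$ and $\{(3,0),(0,-10)\}$ also give identical scores on the unit ball. A policy that samples among all its predicted optima can therefore fail despite fitting the data perfectly.

### 3.2 A Short Step Reveals the Whole Repair

Take a draft and move it slightly toward the nearest *predicted* ideal response. The predicted score rises at the greatest possible rate. If the model is accurate near the draft, so does the true score. The step is then nearly the beginning of a shortest repair.

In a strictly convex norm, a shortest path has only one continuation. The step thus determines the direction of the repair, and the score level determines its length. This argument checks the particular optimum that we intend to output, using only scores near the draft.

## 4 Method

Let $\widehat C$ minimize $\mathcal L(r_C)$ over $\mathcal C$. Suppose the data covers a ball $m(x)+B$, whose radius we take as the unit of length. At inference:

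1. Draw a draft $y$ uniformly from $m(x)+(1-1/d)B$.
2. Find its nearest point $\hat c$ in $\widehat C(x)$, breaking ties by a fixed ordering.
3. For a goal $g\in[r_{\widehat C}(x,y),r_{\max}]$, return the point $y_g$ of the segment $[y,\hat c]$ with predicted score $g$.

Write $\widehat\pi$ for the policy at $g=r_{\max}$, which returns $\hat c$.

This rule is a low-temperature form of goal conditioning. If the reference density at $y'$ is proportional to $\exp(-\|y'-y\|/\sqrt\beta)$, the top-goal policy concentrates on the predicted optima nearest to $y$ as $\beta\to0$. Centering the reference at a random draft is our change to the inference rule of Zhang et al. (2025).

**Assumption 1 (Approximate distance judge).** For $j=1,2$, we have $\mathbb E[(r-r_{C^\star})^2(x,y_j)]\le\zeta^2$.

**Assumption 2 (Boundedness).** There are $L,b\ge1$ such that, almost surely, $r$ and every $r_C$ take values in $[r_{\max}-L,r_{\max}]$ at both responses, and each function's two values differ by at most $b$.

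**Assumption 3 (One covered ball).** There is a known map $m$ such that, given $x$, the law of $(y_1,y_2)$ is at least $\kappa^{-1}U_x\otimes U_x$. Here $U_x$ is uniform on $m(x)+B$.

Assumption 3 does not involve the optimal responses. It holds with $\kappa=1$ if we score two independent uniform perturbations of any initial response $m(x)$.

**Theorem 4.1 (Extrapolation).** *Under Assumptions 1–3, let $\varepsilon=\sqrt{\log|\mathcal C|/N}+\zeta$. For every norm,*
$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\;\le\;\mathbb E\sup_g\big|r_{C^\star}(x,y_g)-g\big|\;\le\;K L\,\omega\big(d\sqrt\kappa\,\varepsilon\big),$$
*where $g$ ranges over the goals in step 3 and $K$ depends only on $b$ and $\nu$.*

The proof is in Appendix A.2. The bound grows only linearly with the distance bound $L$ and does not depend on the number of ideal responses. It controls all goals between the draft's predicted score and the maximum at once.

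## 5 Related Work

**Offline Preference Optimization.** Guarantees for offline alignment use density ratios or coverage coefficients adapted to a reward class (Zhu et al., 2023; Zhan et al., 2024; Liu et al., 2024; Zhang et al., 2025). In our lower-bound instances, every optimal policy has infinite density ratio with respect to the data. The minimax rate is also slower than $N^{-1/2}$, so it cannot be described by an $N^{-1/2}$ bound with a uniformly bounded coefficient. Viano et al. (2026) prove gains from rating gaps, and Lee et al. (2026) compare pointwise and pairwise losses. Our separation concerns reaching responses outside the data.

**Conditioning and Extrapolation.** Brandfonbrener et al. (2022) require the target return to be covered. Success conditioning improves a policy within its support (Russo, 2026; Brun and Sun, 2026). Extrapolation has been established using linear structure (Yuan et al., 2023) and low-degree polynomials (Kalavasis et al., 2024). Distance functions of arbitrary finite sets have neither structure.

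**Stability of Projections.** The closest mathematical precedent is the theorem of Chazal, Cohen-Steiner and Mérigot (2010). They show that Euclidean projections onto Hausdorff-close sets are close on average, with exponent $1/2$. We assume only mean-square agreement of the distance functions on one ball, and we treat every norm. Moving mass a short way toward a target comes from work on measure contraction and non-branching optimal transport (Ohta, 2007; Cavalletti and Huesmann, 2015).

**Statistical Tools.** The likelihood interpretation of (1) is an instance of ranking noise-contrastive estimation (Ma and Collins, 2018). We use a standard exponential-moment argument (Zhang, 2006) and Assouad's method (Tsybakov, 2009). Theorem 6.4 uses the isolation argument of Mulmuley et al. (1987), in the continuous form of Beier and Vöcking (2006).

## 6 Lower Bounds and Ablations

### 6.1 The Rate Is Optimal for Every Norm

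Fix $L\ge7$, $\nu>0$ and $M\ge2$. Let $\mathcal E$ be the minimax expected gap over instances satisfying Assumptions 1–3 with $|\mathcal C|\le M$, $\kappa=1$ and $b=2$. The learner knows the class and may output any policy.

**Theorem 6.1 (Minimax rate).** *Suppose $\varepsilon=\sqrt{\log M/N}+\zeta\le1$.*

*(a) For every norm on $\mathbb R^d$,*
$$c\,\omega(\varepsilon)\le\mathcal E\le K\omega(d\varepsilon)\le Kd\,\omega(\varepsilon),$$
*where $c,K>0$ depend only on $L$ and $\nu$. In particular, for $\zeta=0$ and fixed $d$ and $M$, we have $\mathcal E\to0$ as $N\to\infty$ if and only if the norm is strictly convex.*

*(b) For the $\ell_p$ norm with $2\le p<\infty$,*
$$\mathcal E\asymp\min\{1,d\varepsilon\}^{1/p},$$
*with constants depending only on $p$, $L$ and $\nu$.*

For an exact Euclidean judge, the rate is therefore $(d^2\log M/N)^{1/4}$ once this quantity is below one. For $\ell_1$ and $\ell_\infty$, the worst-case error never vanishes.

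### 6.2 Ablations

**Score Differences Are Not Enough.** The next result applies to DPO on the induced preferences, and to methods that fit the score difference, such as reward-aware preference optimization (Adler et al., 2024).

**Theorem 6.2.** *In the setting of Section 6.1, suppose the learner observes only $(x,y_1,y_2,g_1-g_2)$. For every norm and every $N$, its worst-case expected gap is at least $(L-4)/2$, even with $M=2$ and $\zeta=0$.*

**Counting Wrong Tokens Can Hide the Optimum.** We now replace $\mathbb R^d$ by token sequences. Scores still have Gaussian noise, and the judge is exact: $r=r_{C^\star}$.

**Theorem 6.3.** *Let the data responses be independent and uniform on $\{0,1\}^H$, with $H$ divisible by four, and use Hamming distance. Suppose*
$$k=\Big\lceil\tfrac12\sqrt{H\log(4NH)}\Big\rceil\le H/4.$$
*There are two hypotheses under which a uniformly random response has gap at most $H/4+2k$, while every learner has expected gap at least $H/4-2k$ under one of them.*

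In this example, removing a fixed fraction of the errors takes exponentially many samples in $H$.

**Random Penalties Restore Extrapolation.** Let responses lie in $V^H$ for a finite vocabulary $V$. Charge $w_{h,a}$ for writing token $a$ at position $h$, so that
$$D_C(x,y)=\min_{c\in C(x)}\sum_{h:\,c_h\ne y_h}w_{h,c_h}.$$
Let $y^{h\to a}$ denote $y$ with position $h$ set to $a$.

**Theorem 6.4.** *Fix a prompt distribution, a true hypothesis in a finite class $\mathcal C$, and any draft generator $\mu$ that the learner can sample. Draw the penalties once, independently, from densities on $[1,2]$ bounded by $1/\tau$, and reveal them. Let each data pair be $(y,y^{h\to a})$, with $y\sim\mu(\cdot\mid x)$ and $(h,a)$ independent and uniform. Then a policy computed from the minimizer of (1) satisfies*
$$\mathbb E\,\mathrm{Gap}\le K H|V|\left(\frac{\log|\mathcal C|}{\tau^2N}\right)^{1/3}.$$
*The expectation includes the penalties, and $K$ depends only on $\nu$.*

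For example, the penalties may be uniform on $[1,1+\tau]$. The proof uses only the accuracy of score differences, because a substitution has no unknown length to estimate.

## 7 Conclusion

When a score measures the distance to an ideal response, imperfect responses can determine optimal ones. In the normed model, the modulus of convexity gives the worst-case price of this extrapolation. Reward-augmented DPO with draft revision attains it in every fixed dimension, while preferences and score differences alone do not suffice.

The results require a known repair cost. We have not determined the sharp dependence on $L$, the dimension dependence for general norms, or the optimal rate in Theorem 6.4. Insertions and deletions are not covered.

## A Theory

### A.1 Concepts

When a prompt is fixed, we translate its ball to $B$ and write $U$ for the uniform distribution on $B$. The standard deviation under $U$ is denoted by $\operatorname{sd}$. A *norming functional* for $v$ is a linear functional $f$ with $\|f\|_*=1$ and $f(v)=\|v\|$. Constants may change between lines and depend only on the parameters allowed in the theorem being proved. The technical lemmas are in A.5.

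### A.2 Proof of Theorem 4.1

The first inequality follows by taking $g=r_{\max}$. For the second, write $\hat r=r_{\widehat C}$ and $r^\star=r_{C^\star}$.

**The relabeled loss is a likelihood.** For a record, draw $I$ uniformly from $\{1,2\}$. By Bayes' rule and the Gaussian density formula,
$$\Pr(I=j\mid x,y_1,y_2,g_I)=P_r(j\mid g_I).$$
Define the average squared Hellinger distance
$$h^2(q)=1-\mathbb E\sum_{j=1}^2\sqrt{P_q(j\mid g_I)P_r(j\mid g_I)}.$$
The two relabeled copies of a record are dependent. The arithmetic–geometric mean inequality nevertheless gives
$$\mathbb E\prod_{j=1}^2\left(\frac{P_q(j\mid g_j)}{P_r(j\mid g_j)}\right)^{1/4}\le\mathbb E\left(\frac{P_q(I\mid g_I)}{P_r(I\mid g_I)}\right)^{1/2}=1-h^2(q).$$
By independence across records, each fixed $q$ satisfies
$$\mathbb E\exp\Big(Nh^2(q)-\tfrac N2[\mathcal L(q)-\mathcal L(r)]\Big)\le1.$$
Sum over the class, apply Jensen's inequality, and use $\mathcal L(\hat r)\le\mathcal L(r^\star)$. This yields
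$$\mathbb E h^2(\hat r)\le\frac{\log|\mathcal C|}{N}+\frac12\mathbb E[\mathcal L(r^\star)-\mathcal L(r)].\tag{2}$$

**The loss controls a slope and a shift.** Write $q_j=q(x,y_j)$ and $\bar q=(q_1+q_2)/2$. Define
$$A(q,q')=(q_1-q_2)-(q_1'-q_2'),\qquad S(q,q')=(q_1-q_2)(\bar q'-\bar q).$$
The logit of $P_q(1\mid g)$ is $(q_1-q_2)(g-\bar q)/\nu^2$. With $z=g_I-\bar r$, the logits of $q$ and $r$ therefore differ by
$$\big(A(q,r)z+S(q,r)\big)/\nu^2.$$
Given the pair, $z$ is an equal mixture of $\mathcal N(\pm(r_1-r_2)/2,\nu^2)$. Its second moment is bounded above, and its density on $[-1,1]$ is bounded below, by constants depending on $b,\nu$.

The expectation on the right of (2) is an average Bernoulli KL divergence. Such a divergence is at most one eighth of the squared logit difference. Since $\|A(r^\star,r)\|_2\le2\zeta$ and $\|S(r^\star,r)\|_2\le b\zeta$, we obtain $\mathbb E h^2(\hat r)\le K\varepsilon^2$.

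For a lower bound on $h^2$, note that $|Az+S|\ge(|A|+|S|)/2$ on one of the intervals $[1/2,1]$ and $[-1,-1/2]$. There the true logit $a$ is bounded, so $|\sigma(a+w)-\sigma(a)|\ge c\min\{1,|w|\}$ for all $w$. Squared Hellinger distance is at least half of squared total variation. Hence
$$h^2(q)\ge c\,\mathbb E\min\{1,A(q,r)^2+S(q,r)^2\}.$$

For $q$ in the class, $|A|\le2b$ and $|S|\le bL$. Thus $A^2+S^2/L^2\le5b^2\min\{1,A^2+S^2\}$. Replacing the second argument $r$ by $r^\star$ changes $A$ and $S$ by at most $2\zeta$ and $b\zeta$ in $L^2$. Assumption 3 now gives
$$\mathbb E\xi^2\le K\kappa\varepsilon^2,\qquad\text{where}\quad \xi^2=\mathbb E_{U_x\otimes U_x}\big[A(\hat r,r^\star)^2+S(\hat r,r^\star)^2/L^2\big].\tag{3}$$
The outer expectation is over the training set and a fresh prompt.

**The shift determines the score level.** Fix the training set and the prompt. Write $D=D_{C^\star}$, $\widehat D=D_{\widehat C}$, $e=\widehat D-D$ and $e_0=\mathbb E_Ue$. Both distance functions are 1-Lipschitz. For almost every prompt they are at most $L$ on $B$, by Assumptions 2 and 3 and continuity. In (3),
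$$A=e(y_2)-e(y_1),\qquad S=\big(\widehat D(y_2)-\widehat D(y_1)\big)\frac{e(y_1)+e(y_2)}2.$$
The first identity gives $\operatorname{sd}(e)\le\xi$. In the second, the first factor has absolute value at most $2$. Replacing the second factor by $e_0$ therefore gives
$$|e_0|\operatorname{sd}(\widehat D)\le L\xi+2\xi\le3L\xi.$$
Since $|e_0|\le L$, we also have $|e_0|\operatorname{sd}(D)\le4L\xi$.

One of $\mathbb E_UD$ and $\mathbb E_U\widehat D$ is at least $|e_0|$. Applying Lemma A.2(c) to that function yields $|e_0|\min\{1,|e_0|\}\le76dL\xi$. Consequently,
$$|e_0|\le KL\big(d\xi+\sqrt{d\xi}\big).\tag{4}$$

**A short step determines the direction.** Let $y$ be the draft. As in Lemma A.2, put
$$\ell=\max\{1,\max_B\widehat D\}\le L,\qquad\lambda=\frac1{d\ell},\qquad y'=y+\lambda(\hat c-y).$$
Let $c^\star$ be a true ideal response nearest to $y'$. Set $s=\widehat D(y)$, $s'=D(y')$ and $\eta=|e(y)-e(y')|$. We claim that
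$$D(\hat c)\le|e(y')|+L\,\omega(d\eta).\tag{5}$$

By Lemma A.2(a), $e(y')=(1-\lambda)s-s'$. If $a=\min\{s,s'\}$ is zero, then $\|\hat c-c^\star\|=|e(y')|$ and the claim holds. Otherwise write $\hat c-y=su$ and $c^\star-y'=s'v$ with unit vectors $u,v$. Then
$$\|\lambda su+s'v\|=\|c^\star-y\|\ge D(y)\ge\lambda s+s'-\eta.$$
A norming functional $f$ for $c^\star-y$ thus satisfies
$$\lambda s(1-f(u))+s'(1-f(v))\le\eta.$$
Both terms are nonnegative, so $u$ and $v$ lie in a common cap of depth $\eta/(\lambda a)$. It follows that
$$\|\hat c-c^\star\|=\|(1-\lambda)su-s'v\|\le|e(y')|+a\,\omega\Big(\frac\eta{\lambda a}\Big).$$
Since $a\le\ell$, Lemma A.1(a) bounds the last term by $\ell\,\omega(\eta/(\lambda\ell))=\ell\,\omega(d\eta)$. This proves (5).

**Concluding the proof.** Along $[y,\hat c]$, the function $\widehat D$ decreases at unit speed, while $D$ decreases at most that fast. Hence $e$ is nonincreasing along the segment. Since $r^\star(x,y_g)-g=e(y_g)$ and $e(\hat c)=-D(\hat c)$,
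$$\sup_g|r^\star(x,y_g)-g|\le\max\{|e(y)|,D(\hat c)\}\le|e(y)|+|e(y')|+L\omega(d\eta).\tag{6}$$
Lemma A.2(b) gives
$$\mathbb E_y\eta\le6\xi,\qquad\mathbb E_y\big[|e(y)|+|e(y')|\big]\le2|e_0|+6\xi.$$

Put $t=d\sqrt\kappa\,\varepsilon$, so that $\mathbb E[d\xi]\le Kt$ by (3). Monotonicity and Lemma A.1(a) give $\omega(d\eta)\le(1+d\eta/t)\omega(t)$. Together with (4), this bounds the expectation of (6) by
$$KL\big(t+\sqrt t+\omega(t)\big).$$
For $t\le1$, Lemma A.1(b) finishes the proof. For $t>1$, the middle expression in (6) is at most $2L$, while $\omega(t)\ge1$. ∎

### A.3 Proof of Theorem 6.1

The upper bounds follow from Theorem 4.1 and Lemma A.1. For the lower bounds we construct two sets to use in Lemma A.3. Let $c_0=\min\{1,\nu\}/4$.

**Interleaved stripes for an arbitrary norm.** Put $t=c_0\varepsilon/(2L)\le1/56$. Choose a unit functional $f$ and $u,v\in B$ with $f(u),f(v)\ge1-t$ and $\|u-v\|=\omega(t)$.

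The vectors $u'=u/f(u)$ and $v'=v/f(v)$ are within $2t$ of $u$ and $v$. Since $\omega(t)\ge\sqrt{2t}\ge8t$,
$$\theta:=\|u'-v'\|\ge\omega(t)/2.$$
Let $\psi$ be a norming functional for $u'-v'$, and put $\Delta=L\theta/8$. The sets
$$Q_j=\{c:f(c)=L/2,\ \psi(c)\in\Delta(2\mathbb Z+j)\},\qquad j=0,1,$$
are at distance at least $\Delta$.

For $y\in B$, put $a=L/2-f(y)\in[L/4,3L/4]$. The segment $y+a[u',v']$ lies in the hyperplane $f=L/2$ and in $(L+1)B$. On it, $\psi$ ranges over an interval of length $a\theta\ge2\Delta$. The segment therefore meets both $Q_j$, at distance at most $(1+2t)a$ from $y$. Every point of the hyperplane is at distance at least $a$ from $y$.

Let $F_j\subset Q_j$ be a finite $(Lt/2)$-net of $Q_j\cap(L+1)B$. Its distance function satisfies
$$a\le D_j(y)\le a+2Lt\le L.$$
Thus $|D_0-D_1|\le c_0\varepsilon$ on $B$. Lemmas A.3 and A.1(a) give
$$\mathcal E\ge\frac{L\omega(t)}{64}\ge\frac{c_0}{128}\,\omega(\varepsilon).$$
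With Lemma A.1(c), this proves (a).

**Random point sets for $\ell_p$.** Let $k=d-1$ and $0<\theta\le1$. Take independent Poisson processes $X_0,X_1$ on $\mathbb R^k$, each with one expected point per $\ell_p$ ball of radius $\theta$. Put $Z_0=X_0$. Obtain $Z_1$ from $X_1$ by deleting all points within $\theta/2$ of $X_0$.

Fix $w\in\mathbb R^k$ and let $s_j=\operatorname{dist}(w,Z_j)$. We claim that
$$\mathbb E(s_j^p-\theta^p)^2\le K\theta^{2p}/d^2.\tag{7}$$
The variable $W=(\operatorname{dist}(w,X_j)/\theta)^k$ is exponential with mean one, and
$$|W^{p/k}-1|\le(p/k)\,|\log W|\max\{1,W^p\}.$$
This proves (7) before deletion.

The nearest point of $X_1$ is deleted with probability at most $2^{-k}$. Moreover, any ball of radius $\theta$ contains a point of $Z_1$ with probability at least $(1-e^{-1})e^{-1/2}>1/3$. These events are independent for centers spaced $4\theta$ apart on a ray from $w$. Hence $\Pr(s_1>4i\theta)\le(2/3)^i$ for integers $i\ge1$, and $\mathbb Es_1^{4p}\le K\theta^{4p}$. By Cauchy–Schwarz, deletion contributes at most $K\theta^{2p}2^{-k/2}$ to (7). This proves the claim.

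With $\mathbf e$ the first coordinate vector, define
$$F_j=\big((\{2\}\times Z_j)\cap8B\big)\cup\{-(5+j)\mathbf e\}.$$
These sets are almost surely finite and are at distance at least $\theta/2$.

For $y=(a,w)\in B$, the added point is at distance between $4$ and $7$. Thus $D_j\le L$, and the restriction to $8B$ does not affect $D_j(y)$. Put $D^\circ(y)=((2-a)^p+\theta^p)^{1/p}\le4$. The $p$-th root is 1-Lipschitz on $[1,\infty)$, and taking a minimum with a number at least $4$ cannot increase the deviation from $D^\circ$. Therefore
$$|D_j(y)-D^\circ(y)|\le|s_j^p-\theta^p|.$$

By (7) and Fubini's theorem, some realization has $\|D_0-D_1\|_{L^2(U)}\le K\theta^p/d$. Choose $\theta^p=\min\{1,c_0d\varepsilon/K\}$. Lemma A.3 gives $\mathcal E\ge\theta/8$, proving (b). ∎

### A.4 Proofs of the Ablations

**Proof of Theorem 6.2.** Use one prompt and any unit functional $f$. For $0<\eta<1$, let $F_0$ and $F_1$ be finite $\eta$-nets of $\{f=2\}\cap LB$ and $\{f=L-2\}\cap LB$. On $B$, their distance functions are within $\eta$ of $2-f$ and $L-2-f$, so both are at most $L$.

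The observed differences are Gaussian with variance $2\nu^2$, and their means under the two hypotheses differ by $O(\eta)$. For fixed $N$, the total variation between the datasets tends to zero with $\eta$. Every response has $D_0+D_1\ge L-4$. Apply inequality (8) below and let $\eta\to0$. ∎

**Proof of Theorem 6.3.** Use one prompt and split the positions into halves $T_0,T_1$. Let $F_j$ consist of the strings that are all ones on $T_j$ and have exactly $H/4+k$ ones on the other half. If $y$ has $n_j$ ones on $T_j$, then
$$D_j(y)=H/2-n_j+|H/4+k-n_{1-j}|.$$
For uniform $y$, the expectation is at most $H/4+k+\sqrt{H/8}\le H/4+2k$. For every $y$, we have $D_0(y)+D_1(y)\ge H/2-2k$.

The two functions agree whenever $n_0,n_1\le H/4+k$. By Hoeffding's inequality, the datasets have total variation at most $4Ne^{-4k^2/H}\le1/H$. By (8), the average expected gap is at least
$$(H/4-k)(1-1/H)\ge H/4-2k.\qquad∎$$

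**Proof of Theorem 6.4.** Put $\varepsilon^2=\log|\mathcal C|/N$ and $\gamma=(\tau\varepsilon^2)^{1/3}$. Necessarily $\tau\le1$. If $\gamma\ge1/2$, the trivial bound $2H$ suffices, so assume $\gamma<1/2$.

For a fresh draft $y$ and $a\ne y_h$, define the slack
$$G_{h,a}=w_{h,a}+D_{C^\star}(x,y^{h\to a})-D_{C^\star}(x,y).$$
Define $\widehat G_{h,a}$ in the same way from $\widehat C$. The policy makes all edits with $\widehat G_{h,a}\le\gamma$, resolving conflicts arbitrarily.

Condition on the penalties. The argument preceding (3) applies to any response space and pair distribution. With $b=2$, $L=2H$ and $\zeta=0$, its bound on $A$ gives
$$\mathbb E\sum_{h,\,a\ne y_h}(\widehat G_{h,a}-G_{h,a})^2\le KH|V|\varepsilon^2.$$

Now fix $x,y,h,a$. Let $X$ be the cheapest repair cost among ideal responses with $c_h=a$. Let $Y$ be the cheapest cost among the others, with an empty minimum equal to infinity. If $X\le Y$, then $G_{h,a}=0$. If $X>Y$, then $G_{h,a}\ge\min\{X-Y,1\}$, since writing $a$ cannot reduce the cost of reaching a response with $c_h\ne a$.

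Given the other penalties, $X-Y$ is either infinite or equal to $w_{h,a}$ plus a constant. Thus $X\ne Y$ almost surely, and
$$\Pr(0<X-Y\le2\gamma)\le2\gamma/\tau.$$
Almost surely, the cheapest repair is therefore unique and makes exactly the edits with $X<Y$.

A test can be wrong only if $0<X-Y\le2\gamma$ or $|\widehat G_{h,a}-G_{h,a}|>\gamma$. Each position where the output differs from the cheapest repair requires a wrong test and costs at most $2$. By Markov's inequality,
$$\mathbb E\,\mathrm{Gap}\le2H|V|\left(\frac{2\gamma}\tau+\frac{K\varepsilon^2}{\gamma^2}\right).$$
Substituting $\gamma$ proves the theorem. ∎

### A.5 Technical Lemmas

**Lemma A.1 (Caps).** *The function $\omega$ is nondecreasing and at most $2$. Moreover:*

- *(a) $\omega(at)\le a\,\omega(t)$ for $a\ge1$.*
- *(b) $\omega(t)\ge\sqrt{2t}$ for $t\le2$.*
- *(c) $\omega(t)\to0$ as $t\downarrow0$ if and only if the norm is strictly convex.*
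- *(d) For $\ell_p$ with $2\le p<\infty$, $\omega(t)\le2(pt)^{1/p}$.*

*Proof.* For (a), choose $u_0\in B$ with $f(u_0)=1$. The map $u\mapsto u_0+(u-u_0)/a$ sends the cap of depth $at$ into the cap of depth $t$.

The modulus of convexity is
$$\delta(\theta)=\min\{1-\|u+v\|/2:u,v\in B,\ \|u-v\|\ge\theta\}.$$
Taking midpoints in a cap gives $\delta(\omega(t))\le t$. A norming functional for $u+v$ gives $\omega(2\delta(\theta))\ge\theta$. Nordlander (1960) proved that $\delta(\theta)\le1-\sqrt{1-\theta^2/4}$ in every normed space of dimension at least two. This is at most $\theta^2/4$, which gives (b).

By compactness, $\omega(t)\to\omega(0)$. This limit is positive exactly when a supporting hyperplane meets $B$ in more than one point, proving (c).

Clarkson's inequality for $p\ge2$ gives $\|(u+v)/2\|_p^p+\|(u-v)/2\|_p^p\le1$ for $u,v\in B$. In a cap of depth $t\le1$, the first term is at least $(1-t)^p\ge1-pt$. This proves (d), which is trivial for $t>1$. ∎

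**Lemma A.2 (Short steps stay covered).** *Let $F$ be finite and nonempty, with distance function $D$. Let $c(y)$ be the first nearest point in a fixed ordering of $F$. Put $\ell=\max\{1,\max_BD\}$ and $\lambda=1/(d\ell)$. Draw $y$ uniformly from $(1-1/d)B$, and let $y'=y+\lambda(c(y)-y)$. Then:*

- *(a) $D(y')=(1-\lambda)D(y)$.*
- *(b) For $\phi\in L^2(U)$, $\mathbb E|\phi(y)-\mathbb E_U\phi|\le2\operatorname{sd}(\phi)$ and $\mathbb E|\phi(y')-\mathbb E_U\phi|\le4\operatorname{sd}(\phi)$.*
- *(c) $\min\{1,\mathbb E_UD\}\le19d\operatorname{sd}(D)$.*

*Proof.* The triangle inequality gives (a). It also shows that $c(y)$ is nearest to $y'$, and that every point nearest to $y'$ is nearest to $y$. The fixed ordering therefore gives $c(y')=c(y)$.

Consequently $y\mapsto y'$ is injective. On each set where $c$ is constant, it is a homothety with Jacobian $(1-\lambda)^d\ge(1-1/d)^d\ge1/4$. The step has length at most $1/d$, so $y'\in B$. The densities of $y$ and $y'$ with respect to $U$ are thus at most $4$ and $16$. Cauchy–Schwarz gives (b).

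Parts (a) and (b) imply $\lambda\,\mathbb ED(y)\le6\operatorname{sd}(D)$. If $\ell>3$, then $D\ge\ell-2\ge\ell/3$ on $B$, so $1\le18d\operatorname{sd}(D)$. If $\ell\le3$, then
$$\mathbb E_UD\le\mathbb ED(y)+2\operatorname{sd}(D)\le(18d+2)\operatorname{sd}(D).$$
Since $d\ge2$, this proves (c). ∎

**Lemma A.3 (Two confusable sets).** *In the setting of Theorem 6.1, let $c_0=\min\{1,\nu\}/4$. Suppose finite sets $F_0,F_1$ are at distance at least $\Delta$, their distance functions are at most $L$ on $B$, and $\|D_0-D_1\|_{L^2(U)}\le c_0\varepsilon$. Then $\mathcal E\ge\Delta/4$.*

*Proof.* Every response has $D_0+D_1\ge\Delta$. For any two laws $\mathbb P_0,\mathbb P_1$ of the learner's response, integrating over their common part gives
$$\tfrac12\big(\mathbb E_0D_0+\mathbb E_1D_1\big)\ge\tfrac\Delta2\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big).\tag{8}$$
This total variation is at most that between the training sets.

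If $\zeta\ge\sqrt{\log M/N}$, then $c_0\varepsilon\le\zeta$. With one prompt, the judge $r_{\max}-D_0$ is admissible under either true set. The datasets have the same law, so (8) proves the claim.

Otherwise, take $n=\lfloor\log_2M\rfloor\ge\frac12\log M$ equally likely prompts. Let the class contain all $2^n$ assignments of $F_0$ or $F_1$ to them, and use exact judges. If two assignments differ at one prompt, the KL divergence between their datasets is
$$\frac{N\|D_0-D_1\|_{L^2(U)}^2}{n\nu^2}\le\frac{\log M}{4n}\le\frac12.$$
By Pinsker's inequality, their total variation is at most $1/2$. Apply (8) at that prompt, then average over prompts and assignments. ∎
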